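# SVRG for Stochastic Optimization: A Short Proof and a Necessary Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sahoo (2022) stated convergence bounds for SVRG-SO, a version of SVRG whose snapshot gradient is estimated from $n_k$ samples, with no condition on $n_k$. In that generality the bounds are false: the method can diverge on a one-dimensional quadratic. We prove all of them, with the original constants and parameter ranges, under the single added condition $n_k\ge\min\{m,1/(L\eta_k)\}$, where $m$ is the epoch length, $L$ the smoothness constant and $\eta_k$ the step size. Each bound becomes false if this threshold is divided by $1000$. The proof rests on one descent inequality, applied to the iterates when the epoch is long and to a translate of them when it is short.

## 1 INTRODUCTION

The problem studied here is

$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_\xi[F(x,\xi)],\tag{SO}$$

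where $f$ is accessed through sampled gradients $\nabla F(x,\xi)$. For a finite sum, SVRG [JZ13] begins each epoch by computing an exact gradient at a snapshot point. For (SO), a sample average has to take its place. Sahoo [Sah22] calls the resulting method SVRG-SO and states two theorems about it, for fixed and for diminishing step sizes.

**Neither theorem holds as stated, so neither can be proved without a correction.** The statements and their proofs allow every batch size $n_k\ge1$. The step leading to equation (22) of [Sah22] assigns mean zero to the inner product of the current gradient with the snapshot error. However, every inner iterate after the first depends on that error. Proposition 1 gives counterexamples. We recover both theorems by adding the condition

$$n_k\ \ge\ \min\Big\{m,\ \frac1{L\eta_k}\Big\}\qquad\text{for all }k.\tag{B}$$

The choice $n_k=m$ always satisfies (B). It costs $3m$ gradient evaluations per epoch, against $2m+1$ for $n_k=1$.

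The bias caused by a sampled snapshot is well known. It is treated in the analyses of Streaming SVRG [FGKS15] and SCSG [LJCJ17], which use random epoch lengths, of batching SVRG [BAV+15], which assumes bounded iterates, and of ProxSVRG+ [LL18]. These works impose smoothness conditions on the sampled functions, so they do not cover the setting of [Sah22]. We know of no earlier valid proof of the bounds below.

Our proof borrows three ideas. The long-epoch argument is the biased-SGD argument of Ajalloeian and Stich [AS20, Lemma 2 and Section 4.3], rederived for the present noise. The short-epoch argument uses virtual iterates [MPP+17, SK19], with one change: ours meet the true iterates at the *end* of the epoch rather than at its start. The final $\mathcal O(1/k)$ induction is that of [BCN18], also used in [Sah22]. The mechanism behind the counterexamples, that a persistent gradient error displaces the limit point, is also known; see [AS20, Remark 5] and [IVR, Appendix C.4].

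### 1.1 Notation and Preliminaries

**Gradient Noise.** The variance of a sampled gradient is bounded by $\sigma_0^2+\sigma_1^2\|\nabla f(x)\|^2$. Following [Sah22], we call the case $\sigma_0=0$ the growth condition (GC) and the case $\sigma_0>0$ the weak growth condition (WGC).

Norms are Euclidean and $x^*$ is the minimizer of $f$. For a random point $Y$, put $D(Y)=\mathbb E f(Y)-f(x^*)$. We write $\Delta_k=D(X_k)$ and assume $\Delta_1<\infty$.

Table 1: Order of $\Delta_{k+1}$, and what remains true without (B).

| Step size | GC | WGC | Without (B) |
|---|---|---|---|
| Fixed | $\mathcal O(\rho^k)$ | $\mathcal O(\rho^k)+\mathcal O(\eta)$ | The method can diverge |
| Diminishing | $\mathcal O(k^{-c})$, $c>1$ | $\mathcal O(1/k)$ | The orders hold, but the stated constants can fail |

## 2 MAIN RESULTS

We keep the assumptions and the algorithm of [Sah22]. All samples are independent copies of $\xi$, independent of $X_1$.

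**Assumption 1** ($L$-smoothness). *For all $x,y$,*
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2.\tag{1}$$

**Assumption 2** ($\mu$-strong convexity). *For some $\mu>0$ and all $x,y$,*
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\mu2\|y-x\|^2.\tag{2}$$

**Assumption 3** (Unbiased gradients). *At each query point $x$, $\mathbb E_\xi\nabla F(x,\xi)=\nabla f(x)$.*

**Assumption 4** (Affine variance). *At each query point $x$,*
$$\mathbb E_\xi\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla f(x)\|^2.\tag{3}$$

**Remark 1.** The differentiable functions $F(\cdot,\xi)$ need not be convex or have Lipschitz gradients.

**Algorithm 1** (SVRG-SO [Sah22]). Starting from $X_1$, for $k=1,2,\dots$:

1. Set $G(X_k)=\frac1{n_k}\sum_{i=1}^{n_k}\nabla F(X_k,\xi_i)$ and $X_{k,1}=X_k$.
2. For $j=1,\dots,m$, set
$$X_{k,j+1}=X_{k,j}-\eta_k\big(\nabla F(X_{k,j},\xi_j')-\nabla F(X_k,\xi'_j)+G(X_k)\big).$$
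3. Set $X_{k+1}=X_{k,m+1}$.

### 2.1 Convergence Analysis

Both theorems follow from one estimate for a whole epoch, valid for every batch size. The appendices contain the proofs.

**Lemma 1.** *Let Assumptions 1–4 hold, and let $\eta=\eta_k$ satisfy $0<L\eta(1+\sigma_1^2)\le1/4$. Put*
$$b=1-2L\eta(1+\sigma_1^2),\qquad q=1-b\mu\eta,\qquad S=\sum_{i=0}^{m-1}q^i,\qquad V=\sigma_0^2+2L\sigma_1^2\Delta_k .$$
*Then, with $w=\min\{1/2,\,Lm\eta\}$,*
$$\Delta_{k+1}\le q^m\Delta_k+\eta S\Big[L\eta(\sigma_0^2+V)+\frac{wV}{n_k}\Big].\tag{4}$$

The next two statements are Theorems 1 and 2 of [Sah22], with (B) as the only change.

**Theorem 1** (strongly convex, fixed step size). *Let Assumptions 1–4 and (B) hold, with $\eta_k=\eta$, where*
$$0<\eta\le\frac{\mu^2}{12L^3(1+\sigma_1^2)},\qquad m\ge\Big\lceil\frac3{2\mu\eta}\Big\rceil .$$
*Then*
$$\rho:=\frac1{1-2\eta L(1+\sigma_1^2)}\Big(\frac1{1+2m\mu\eta}+\frac{3L^3\eta(1+\sigma_1^2)}{\mu^2}\Big)\tag{5}$$
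*lies in $(0,1)$, and the following hold for all $k\ge1$ and $\varepsilon>0$.*

*(i) Under GC,*
$$\Delta_{k+1}\le\rho^k\Delta_1.\tag{6}$$
*In particular, $\Delta_{k+1}\le\varepsilon$ once $k\ge\frac1{1-\rho}\log\frac{\Delta_1}\varepsilon$.*

*(ii) Under WGC,*
$$\Delta_{k+1}\le\rho^k\Delta_1+\frac{5L\eta\sigma_0^2}{\mu(1-\rho)}.\tag{7}$$
*If also $\eta\le\frac{\varepsilon\mu}{30L\sigma_0^2}$, then $\Delta_{k+1}\le\varepsilon$ once $k\ge\frac1{1-\rho}\log\frac{2\Delta_1}\varepsilon$.*

**Theorem 2** (strongly convex, diminishing step size). *Let Assumptions 1–4 and (B) hold, with $\eta_k=\theta/(\lambda+k)$, where*
$$\lambda>0,\qquad c:=\tfrac25m\mu\theta>1,\qquad\eta_1\le\frac{\mu^2}{12L^3(1+\sigma_1^2)},\qquad m\le\Big\lfloor\frac2{5\mu\eta_1}\Big\rfloor .$$
*Then the following hold for all $k\ge1$ and $\varepsilon>0$.*

*(i) Under GC,*
$$\Delta_{k+1}\le\Big(\frac{\lambda+1}{\lambda+k}\Big)^c\Delta_1.\tag{8}$$
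*In particular, $\Delta_{k+1}\le\varepsilon$ once $k\ge(\Delta_1/\varepsilon)^{1/c}(\lambda+1)-\lambda$.*

*(ii) Under WGC,*
$$\Delta_{k+1}\le\frac\nu{\lambda+k},\qquad\nu=\max\Big\{(\lambda+1)\Delta_1,\ \frac{30mL\sigma_0^2\theta^2}{2m\mu\theta-5}\Big\}.\tag{9}$$
*In particular, $\Delta_{k+1}\le\varepsilon$ once $k\ge\nu/\varepsilon-\lambda$.*

**Proposition 1** (role of the batch size).

*(a) For every integer $n\ge1$, each of (6)–(9) fails on some one-dimensional quadratic with $n_k\equiv n$. These examples satisfy every hypothesis except (B), and they satisfy (B) with its right side divided by $1000$. In the example for (6), $\Delta_k\to\infty$.*

*(b) For every admissible choice of $\mu,L,\sigma_0>0,\sigma_1,\eta,m$ in Theorem 1, there is a problem on which (7) fails at each $k$ with $n_k<1/(42L\eta)$.*

*(c) If (B) is omitted from Theorem 2, then still $\Delta_k=\mathcal O(k^{-c})$ under GC and $\Delta_k=\mathcal O(1/k)$ under WGC.*

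**Discussion.** The argument in [Sah22] bounds three gradient second moments separately, conditions in two stages, and unrolls the inner loop once for each theorem. Its second theorem also needs two-sided estimates of the contraction factor. Here the update is split once into gradient, snapshot error and centred noise, and the inner loop is summed only in Lemma 1. The inner product that caused the error is removed by the polarization identity, which needs no independence. Theorem 1 uses only the case $w=1/2$ of the lemma.

That case alone would also prove Theorem 2 for growing batches $n_k\ge1/(L\eta_k)$. The translated iterates are needed only to admit the constant batch $n_k=m$ and to obtain Proposition 1(c).

## 3 CONCLUSION

The guarantees stated for SVRG-SO fail for arbitrary batch sizes. Under (B), they all follow from one descent inequality with their constants unchanged. For Theorem 1, (B) is necessary up to a factor of $42$ at every admissible choice of parameters with $\sigma_0>0$.

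## A Preliminaries

Comparing (1) and (2) gives $\mu\le L$. Minimizing both sides of each over $y$ gives the standard bounds

$$2\mu\,(f(x)-f(x^*))\le\|\nabla f(x)\|^2\le2L\,(f(x)-f(x^*)).\tag{10}$$

We cite one textbook fact, which Theorem 1 does not need: a differentiable convex function on $\mathbb R^d$ satisfying (1) has an $L$-Lipschitz gradient [Nes04, Theorem 2.1.5].

## B Proof of Lemma 1

Write $x_j=X_{k,j}$, $n=n_k$ and $Z(x,\xi)=\nabla F(x,\xi)-\nabla f(x)$. The update is

$$x_{j+1}=x_j-\eta\big(\nabla f(x_j)+\delta+z_j\big),\qquad\delta=\frac1n\sum_{i=1}^nZ(x_1,\xi_i),\qquad z_j=Z(x_j,\xi_j')-Z(x_1,\xi'_j).$$

The error $\delta$ has mean zero given $x_1$. The noise $z_j$ has mean zero given everything drawn before $\xi_j'$, including $\delta$. By independence, (3) and (10),

$$\mathbb E\|\delta\|^2\le V/n,\qquad\tfrac12\mathbb E\|z_j\|^2\le\sigma_1^2\,\mathbb E\|\nabla f(x_j)\|^2+\sigma_0^2+V.$$

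In particular, all iterates have finite second moments, by induction.

Let $y,u$ be square-integrable vectors determined before $\xi'_j$ is drawn, and put $N=L\eta^2(\sigma_0^2+V)$. Apply (1), take expectations, and use $-2\langle g,u\rangle=\|u-g\|^2-\|g\|^2-\|u\|^2$ with $g=\nabla f(y)$. This gives the descent inequality

$$
\begin{aligned}
D\big(y-\eta(u+z_j)\big)\le D(y)+N+\frac\eta2\,\mathbb E\Big[&\|u-\nabla f(y)\|^2-\|\nabla f(y)\|^2\\
&-(1-L\eta)\|u\|^2+2L\eta\sigma_1^2\|\nabla f(x_j)\|^2\Big].
\end{aligned}\tag{11}
$$

**The bound with $w=1/2$, for any $m$.** Take $y=x_j$ and $u=\nabla f(x_j)+\delta$, and discard the $\|u\|^2$ term. The bracket in (11) is at most $\|\delta\|^2-b\|\nabla f(x_j)\|^2$. By (10),

$$D(x_{j+1})\le qD(x_j)+N+\frac{\eta V}{2n}.$$

Iterating $m$ times gives (4) with $w=1/2$.

**The bound with $w=Lm\eta<1/2$.** Apply the whole epoch's snapshot error in advance, by setting

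$$y_j=x_j-(m+1-j)\eta\delta .$$

Then $y_{j+1}=y_j-\eta(\nabla f(x_j)+z_j)$ and $y_{m+1}=X_{k+1}$. Take $y=y_j$ and $u=\nabla f(x_j)$ in (11). The last two terms in the bracket sum to at most $-b\|u\|^2\le0$. The Lipschitz property gives $\|u-\nabla f(y_j)\|\le w\|\delta\|$. Using (10), $1-\mu\eta\le q$ and $w^2\le w$, we get

$$D(y_{j+1})\le qD(y_j)+N+\frac{\eta wV}{2n}.$$

Since $y_1=x_1-m\eta\delta$ and $\mathbb E[\delta\mid x_1]=0$, inequality (1) gives

$$D(y_1)\le\Delta_k+\frac{Lm^2\eta^2V}{2n}=\Delta_k+m\,\frac{\eta wV}{2n}.$$

Iterating $m$ times and using $mq^m\le S$ gives (4). ∎

## C Proof of Theorem 1

The hypotheses give $b\ge5/6$ and $t:=m\mu\eta\ge3/2$, so $0<\rho\le\frac65(\frac14+\frac14)=\frac35$. Since $e^x\ge ex$ and $e>8/3$,

$$q^{-m}\ge e^{bt}\ge\tfrac83bt\ge b(1+2t).$$

Here $m\ge1/(L\eta)$, so (B) says $1/n_k\le L\eta$. Insert this, $w\le1/2$ and $\eta S\le1/(b\mu)$ into (4):

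$$\Delta_{k+1}\le\frac1b\Big(\frac1{1+2t}+\frac{3L^2\eta\sigma_1^2}\mu\Big)\Delta_k+\frac{5L\eta\sigma_0^2}{2b\mu}\le\rho\Delta_k+\frac{3L\eta\sigma_0^2}\mu .$$

Summing the geometric series proves (6) and (7), the latter with $3$ in place of $5$.

**Complexity Analysis.** Because $\rho^k\le e^{-(1-\rho)k}$, the stated values of $k$ make $\rho^k\Delta_1$ at most $\varepsilon$ in (i) and at most $\varepsilon/2$ in (ii). In (ii), the last term of (7) is at most $\varepsilon/(6(1-\rho))\le5\varepsilon/12$. ∎

## D Proof of Theorem 2

Fix $k$ and write $\eta=\eta_k$. The hypotheses give $b\ge5/6$, $L^2\eta\sigma_1^2\le\mu/12$ and $m\mu\eta\le2/5$. Condition (B) gives $w/n_k\le L\eta$, so the bracket in (4) is at most

$$L\eta(\sigma_0^2+2V)\le3L\eta\sigma_0^2+\tfrac\mu3\Delta_k.\tag{12}$$

Bernoulli's inequality gives $q^i\ge1-i\mu\eta$, whence $\frac45m\le S\le m$. Since $q^m=1-b\mu\eta S$, the total coefficient of $\Delta_k$ in (4) is at most

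$$1-(b-\tfrac13)\mu\eta S\le1-\tfrac25m\mu\eta .$$

With $s=\lambda+k$, this yields

$$\Delta_{k+1}\le\Big(1-\frac cs\Big)\Delta_k+\frac{3mL\theta^2\sigma_0^2}{s^2},\qquad\text{where }0<\frac cs\le\frac4{25}.\tag{13}$$

### D.1 Growth Condition

For $\sigma_0=0$, (13) gives $\Delta_{k+1}\le\Delta_1\exp\big(-c\sum_{i=1}^k\frac1{\lambda+i}\big)$. The sum is at least $\log\frac{\lambda+k}{\lambda+1}$, which proves (8).

### D.2 Weak Growth Condition

The definition of $\nu$ gives $\Delta_1\le\nu/(\lambda+1)$ and $3mL\theta^2\sigma_0^2\le(c-1)\nu$. If $\Delta_k\le\nu/s$, then by (13),

$$\Delta_{k+1}\le\frac{(s-c)\nu+(c-1)\nu}{s^2}=\frac{(s-1)\nu}{s^2}\le\frac\nu{s+1}.$$

Induction proves (9).

**Complexity Analysis.** Both iteration counts follow by requiring the right sides of (8) and (9) to be at most $\varepsilon$ and solving for $k$. ∎

## E Proof of Proposition 1

Let $\xi=\pm1$ with equal probability. For $s_0,s_1\ge0$ with $s_0s_1=0$, take

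$$F(x,\xi)=\tfrac\mu2x^2+\xi\big(s_0x+s_1\tfrac\mu2x^2\big),\qquad f(x)=\tfrac\mu2x^2 .$$

The gradient variance is exactly $s_0^2+s_1^2f'(x)^2$. Hence Assumptions 1–4 hold whenever $L\ge\mu$, $\sigma_0\ge s_0$ and $\sigma_1\ge s_1$.

In the notation of Appendix B, $x_{j+1}=(1-\mu\eta_k)x_j-\eta_k(\delta+z_j)$. Therefore

$$\mathbb E[X_{k+1}\mid X_k,\delta]=aX_k-(1-a)\frac\delta\mu,\qquad a=(1-\mu\eta_k)^m\le e^{-m\mu\eta_k}.$$

We have $\mathbb E[\delta\mid X_k]=0$ and $\mathbb E\delta^2=(s_0^2+2\mu s_1^2\Delta_k)/n_k$. Jensen's inequality now gives

$$\Delta_{k+1}\ge\frac{(1-e^{-m\mu\eta_k})^2}{n_k}\Big(\frac{s_0^2}{2\mu}+s_1^2\Delta_k\Big).\tag{14}$$

**(a)** Set $\mu=L=1$, $\sigma_i=s_i$, $n_k\equiv n$ and $\eta_1=1/(1000n)$. For Theorem 1 take $m=1500n$. For Theorem 2 take $m=400n$, $\theta=5/m$ and $\lambda=23/2$, so that $c=2$. Both choices are admissible whenever $\sigma_1^2\le16n$. In both, $\min\{m,1/(L\eta_k)\}\le1000n$ and $(1-e^{-m\eta_1})^2>0.09$.

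- Take $s_0=0$, $s_1^2=16n$ and $X_1=1$. By (14), $\Delta_2\ge1.44\,\Delta_1>0$, whereas (6) and (8) assert $\Delta_2\le\Delta_1$. With the fixed step size, (14) gives $\Delta_{k+1}\ge1.44^k\Delta_1$ for all $k$.
- Take $s_0=1$, $s_1=0$ and $X_1=0$. By (14), $\Delta_2\ge0.045/n$. But (7), with $\rho\le3/5$, asserts $\Delta_2\le0.0125/n$, and (9) asserts $\Delta_2\le12/m=0.03/n$.

**(b)** Take $s_0=\sigma_0$, $s_1=0$ and $X_1=0$. Since $(1-e^{-3/2})^2>0.6$, (14) gives $\Delta_{k+1}\ge0.3\,\sigma_0^2/(\mu n_k)$. The right side of (7) is at most $12.5\,L\eta\sigma_0^2/\mu$. Thus (7) forces $n_k\ge0.024/(L\eta)>1/(42L\eta)$.

**(c)** For any problem and any batch sizes, $w/n_k\le Lm\eta_k$. The bracket in (4) is therefore at most

$$(m+2)L\eta_k\sigma_0^2+2(m+1)L^2\eta_k\sigma_1^2\Delta_k .$$

Since $\eta_k\to0$, the coefficient of $\Delta_k$ here is at most $\mu/3$ from some index $k_0$ on. Using this in place of (12) gives (13) for $k\ge k_0$, with $3$ replaced by $m+2$. Lemma 1 shows that $\Delta_{k_0}$ is finite. Start the arguments of D.1 and D.2 at $k_0$, the latter with

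$$\nu=\max\Big\{(\lambda+k_0)\Delta_{k_0},\ \frac{m(m+2)L\theta^2\sigma_0^2}{c-1}\Big\}.$$

They give $\Delta_k=\mathcal O(k^{-c})$ under GC and $\Delta_k=\mathcal O(1/k)$ under WGC. ∎
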